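# Equal Speed Is the Complexity Threshold for Evading Many Pursuers with Arbitrary Sensing Radii under a Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the computational complexity of minimum-time planning for a leader that must avoid any number of sensing-limited pursuers whose engagement by escorts has been fixed. The pursuers follow known piecewise-linear trajectories, their sensing regions are balls of arbitrary radii that may overlap, and the dimension is fixed. The planner must avoid detection and is compared with the fastest trajectory that keeps a prescribed relative safety margin. If the pursuers' speed is at most a fixed fraction below one of the leader's, a polynomial-time algorithm matches that trajectory's arrival time up to an exponentially small error. At equal speeds this remains true in the plane. In both remaining cases, equal speeds in dimension at least three and any pursuer speed advantage in the plane, the problem is NP-hard even when arbitrary constant factors are allowed in the margin and the arrival time. The hard instances use only two pursuer velocities, but their radii span an exponential range.

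## I. Introduction

A vehicle that must pass several dormant threats can be helped by escorts that trigger the threats and draw them away. Faysal et al. [1] studied this tactic for one pursuer in the plane, with all agents moving at the same speed. Once the engagement is chosen, the pursuer becomes a moving circular obstacle, and for immediate engagement they obtain a straight–boundary–straight leader trajectory. They adopt equal speeds for simplicity, note that their analysis extends to higher dimensions, and propose unequal speeds and multiple pursuers as further work. This raises the question of when the leader's globally best trajectory can still be computed.

Planning at bounded speed among translating obstacles is the asteroid avoidance problem of Reif and Sharir [2]. Canny and Reif [3] proved it NP-hard for convex polygons in the plane when the obstacle speeds are unrestricted. Fujimura and Samet [4], [5] gave polynomial algorithms for polygons that are slower than the robot. Planar algorithms are also known for growing discs [6]. Safe-interval search is optimal on a prescribed graph [7], and related searches give lower bounds for the continuous planar problem [8]. To our knowledge, this literature does not locate the speed ratio at which hardness begins, and it leaves open the boundary case of equal speeds.

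We give the complete classification for spherical sensing regions of arbitrary radii, under a relative safety margin. Let $\nu$ bound the ratio of pursuer speed to leader speed, and let $d$ be the fixed dimension.

| | $\nu<1$ | $\nu=1$ | $\nu>1$ |
|---|---|---|---|
| $d=2$ | polynomial | polynomial | NP-hard |
| $d\ge3$ | polynomial | NP-hard | NP-hard |

The planar equal-speed setting of [1] is therefore a borderline case: increasing either the speed or the dimension makes the many-pursuer problem hard.

The paper makes two contributions. First, in the polynomial cases we reduce the problem to a search over polynomially many curves along which the leader can wait. The running time depends only polylogarithmically on the horizon, the ratio of the radii and the time accuracy. For slower pursuers in the plane this is close in spirit to [4], [5]; the higher-dimensional case needs a different argument. Second, we prove the two hardness results. Their use of slits to multiply the number of routes comes from [3]; see also [9]. Our reductions use very different length scales, and we show that the problem is polynomial at every speed when the horizon is polynomial in units of the smallest radius.

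Section II formulates the problem. Sections III and IV establish the trajectory structure and the algorithm. Section V treats faster pursuers, Section VI treats equal speeds in higher dimensions, and Section VII concludes.

## II. Problem Formulation

### A. Pursuer Motion

Fix $d\ge2$ and a rational $\nu\ge0$. There are $n\ge1$ pursuers. Pursuer $i$ has sensing radius $r_i>0$ and a known trajectory $c_i:[0,\infty)\to\mathbb R^d$, which is continuous, has finitely many affine pieces, and has speed at most $\nu$. This covers a pursuer that is never triggered, one that follows its escort in a straight line after a delayed engagement, and one that stops after a capture. We take the engagements as given, as in the fixed-angle problem of [1]. Write $r_{\min}=\min_i r_i$.

### B. Leader Problem

A *trajectory* is a 1-Lipschitz map $x:[0,t_f]\to\mathbb R^d$ from the start $x_0$ to the goal $g$. An *event* is a pair consisting of a position and a time. A path is *$\mu$-safe* if, throughout its duration,

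$$
|x(t)-c_i(t)|\ge\mu r_i\qquad\text{for all } i. \tag{1}
$$

Thus a 1-safe leader is undetected, and $\mu>1$ imposes a margin beyond the sensing radius, as the safety radius does in [1]. Following the practice of kinodynamic planning [10], we allow the planner to use up the margin of the trajectory with which it is compared.

All data, including a deadline $T>0$, are rational numbers in binary, of total length $\ell$. For a fixed rational $\mu>1$, the problem $\mathrm{Evade}(d,\nu,\mu)$ is to distinguish between the following cases.

- **Yes:** some $\mu$-safe trajectory arrives by time $T$.
- **No:** no 1-safe trajectory arrives by time $\mu T$.

**Remark 1.** The leader in [1] moves at constant speed. Every 1-Lipschitz path is a uniform limit of unit-speed zigzags with the same end events, so this distinction changes safety factors by an arbitrarily small amount.

## III. Trajectory Structure: Pursuers No Faster than the Leader

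A *guide* is a piecewise-affine path of speed at most one, defined on a closed subinterval of $[0,T]$. Every set of guides is understood to contain the constant paths at $x_0$ and $g$. A trajectory *visits* a guide when both are at the same place at the same time. It is *guided* if it has at most three affine pieces on every time interval whose interior contains no visit.

The *chord* of a path on $[a,b]$ is the affine path with the same values at $a$ and $b$.

### A. Slower Pursuers

A path that departs from its chord has enough slack to be rerouted through a lattice point at no cost in time.

**Lemma 1 (Rerouting without Delay).** Let $x:[a,b]\to\mathbb R^d$ be 1-Lipschitz with chord $m$, and suppose $|x(t^*)-m(t^*)|=H>0$. Let $c$ be $\nu$-Lipschitz with $\nu<1$, and let $0<h\le(1-\nu)H/(8d)$. Then there are $t\in[t^*,t^*+H/8]$ and $z\in h\mathbb Z^d$ such that $q=c(t)+z$ satisfies $|q-m(t)|\le H$ and

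$$
|q-x(a)|\le t-a,\qquad |q-x(b)|\le b-t. \tag{2}
$$

*Proof.* Let $K$ be the convex set of events $(q,t)$ satisfying (2). Let $u$ be a unit vector parallel to $x(b)-x(a)$, chosen arbitrarily if this difference vanishes. Write

$$
x(t^*)-m(t^*)=D_1u+D_\perp,\qquad D_\perp\perp u,\qquad y_0=m(t^*)+\tfrac12D_1u.
$$

Put $\tau=t^*-a$ and $m(t^*)-x(a)=pu$. Then $p^2\le\tau^2$ and $(p+D_1)^2+|D_\perp|^2\le\tau^2$. Hence

$$
|y_0-x(a)|^2=\tfrac12p^2+\tfrac12(p+D_1)^2-\tfrac14D_1^2\le\tau^2-\tfrac14H^2.
$$

The same computation applies at $b$. Therefore $(y_0+e,t^*)\in K$ for every $e\perp u$ with $|e|\le H/2$.

Since $|x-m|$ is 2-Lipschitz, $b-t^*\ge H/2$. Taking convex combinations with $(x(b),b)$ gives a point $y_1=y_0+ku$, with $|k|\le H/4$, such that $(y_1+e,t^*+H/4)\in K$ whenever $e\perp u$ and $|e|\le H/4$. Reverse $u$ if necessary so that $k\ge0$.

For $0\le s\le H/8$ we have $|k-s|\le H/4-s$. The triangle inequality now gives

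$$
(y_0+su+e,\ t^*+s)\in K
\qquad(0\le s\le H/8,\ \ e\perp u,\ \ |e|\le H/4).
$$

Each such position is within $H/2+2s+H/4\le H$ of $m(t^*+s)$.

Consider the relative positions $y_0+su+e-c(t^*+s)$. As $s$ runs over $[0,H/8]$, their $u$-component increases continuously by at least $(1-\nu)H/8$, while $c$ moves by at most $H/8$. They therefore cover a solid cylinder of length $(1-\nu)H/8$ and radius $H/8$. This cylinder contains a ball of radius $(1-\nu)H/16\ge h\sqrt d/2$, and hence a point of $h\mathbb Z^d$. ∎

Rerouting near a large pursuer could push the path into a small one. We avoid this by treating one length scale at a time, starting with the largest.

**Lemma 2 (Guides for Slower Pursuers).** Let $\nu<1$ and $0<\epsilon\le1$. In time polynomial in $\ell$, $1/\epsilon$ and $1/(1-\nu)$, one can construct guides with the following property. For every $(1+\epsilon)$-safe trajectory arriving by $T$, there is a guided $(1+\epsilon/2)$-safe trajectory with the same arrival time.

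*Proof.* Put $\delta=\epsilon/32$. Choose scales $\rho_j=2^{-j}\rho_0$, $0\le j\le J$, with

$$
\rho_0>|x_0-c_1(0)|+2T,\qquad \rho_J\le r_{\min},
$$

and with $J$ polynomial in $\ell$. Let $h_j=(1-\nu)\delta\rho_j/(8d)$. The guides are the paths

$$
c_i(t)+z,\qquad z\in h_j\mathbb Z^d,\quad |z|\le4\rho_j.
$$

There are $O\big(n(J+1)((1-\nu)\epsilon)^{-d}\big)$ of them.

By fine interpolation, replace the given trajectory with a piecewise-affine $(1+3\epsilon/4)$-safe trajectory $\gamma$. Define

$$
f(t)=\min_i|\gamma(t)-c_i(t)|.
$$

Then $\rho_J\le f<\rho_0$, and each set $\{f\ge\rho_j\}$ is a finite union of closed intervals. The function $f$ always refers to $\gamma$.

Starting from $x=\gamma$, we modify $x$ in rounds $j=1,\dots,J$ and *freeze* finitely many disjoint open intervals. After round $j$ the following will hold.

1. On each frozen interval, $x$ has two affine pieces that meet on a guide.
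2. On each component of the unfrozen part of $\{f\ge\rho_j\}$, $x$ is affine.
3. Round $j$ has changed $x$ only on $\{f\ge\rho_j\}$, and by at most $2\delta\rho_j$.

The first two statements are vacuous for $j=0$. Summing the third over the rounds shows that, at every stage,

$$
|x(t)-\gamma(t)|\le4\delta f(t). \tag{3}
$$

In round $j$, put $H=\delta\rho_j$ and scan each component of the unfrozen part of $\{f\ge\rho_j\}$ from left to right. From the current time $a$, find the first $b$ for which the maximum distance between $x$ and its chord on $[a,b]$ equals $H$. Call $[a,b]$ a block and continue from $b$. Blocks have length at least $H$, so the scan terminates. On the remaining interval, replace $x$ by its chord, which changes it by at most $H$.

On a block, the maximum distance is attained at some $t^*$ with $f(t^*)\le\rho_{j-1}$. Indeed, by statement 2 for the previous round, the distance to the chord is convex on each component of $[a,b]\cap\{f\ge\rho_{j-1}\}$. A maximum on such a component is attained at an endpoint. If its value is $H$, that endpoint is neither $a$ nor $b$, so $f=\rho_{j-1}$ there.

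Choose $i$ with $|\gamma(t^*)-c_i(t^*)|\le2\rho_j$, and apply Lemma 1 with $c=c_i$ and $h=h_j$. By (3), the resulting lattice vector satisfies

$$
|z|\le |x(t^*)-c_i(t^*)|+2H+H/4\le(2+11\delta)\rho_j\le4\rho_j.
$$

Thus $(q,t)$ lies on a guide. Replace $x$ on the block by the two-piece path through $(q,t)$, and freeze $(a,b)$. The new path is 1-Lipschitz by (2). It stays within $H$ of the chord, and hence within $2H$ of the old path. This proves the three statements.

After round $J$, the path is affine on every unfrozen component, so it is guided. Finally, (3) gives

$$
|x(t)-c_i(t)|\ge(1-4\delta)|\gamma(t)-c_i(t)|\ge(1-\epsilon/8)(1+3\epsilon/4)r_i\ge(1+\epsilon/2)r_i.\qquad∎
$$

### B. Equal Speeds in the Plane

Lemma 1 requires the leader to gain on the lattice. In the plane this can be avoided, because a taut path in three-dimensional space-time bends only on the edges of polyhedral obstacles.

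**Lemma 3 (Planar Guides).** If $d=2$ and $\nu\le1$, guides with the property in Lemma 2 can be constructed in time polynomial in $\ell$ and $1/\epsilon$.

*Proof.* For pursuer $i$, put $h=\epsilon r_i/16$ and define the space-time parallelepiped

$$
Z=\{(z_1,z_2,t):\ |z_1|\le h,\ |z_2|\le h,\ |t-z_1-z_2|\le2h\}.
$$

Let $\Gamma$ range over the segments of the graph of $c_i$ on $[0,T]$. For each $z\in h\mathbb Z^2$ with $|z|\le(1+\epsilon/2)r_i+h$, form the convex polytope $\Gamma+(z,0)+Z$.

This polytope is a sum of four segments. Each edge is therefore parallel to $(0,0,1)$, $(1,0,1)$, $(0,1,1)$ or $\Gamma$, and is the graph of a path of speed at most one. Take all the edges, restricted to $[0,T]$, as guides.

The interior of $Z$ contains $[-h/2,h/2]^2\times\{0\}$. Hence the interiors of the polytopes contain every event within distance $(1+\epsilon/2)r_i$ of pursuer $i$ during $[0,T]$. Conversely, $|t|\le4h$ on $Z$. During $[0,T]$, an event in one of these polytopes therefore has distance at most

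$$
(1+\epsilon/2)r_i+h+\sqrt2\,h+4h<(1+\epsilon)r_i
$$

from the pursuer. So the given trajectory avoids all the polytopes.

Among trajectories with the same arrival time that avoid their interiors, choose one minimizing $\int|\dot x|^2$. It exists by the Arzelà–Ascoli theorem and lower semicontinuity, and it is $(1+\epsilon/2)$-safe.

Near an event of this trajectory that lies on no edge, each polytope is either absent or coincides with a half-space. The allowed set is then locally convex, so a short subpath can be replaced by its chord. This lowers the integral unless the subpath is already affine. The minimizer is consequently affine between visits. ∎

## IV. Trajectory Construction

The leader can travel along a guide, so the earliest arrival on a safe portion of a guide is the only one that matters. This is the safe-interval principle of [7].

**Lemma 4 (Search over Guides).** Let rational guides and rationals $\epsilon,\eta>0$ be given. In time polynomial in their encoding length and $\ell$, one can either construct a 1-safe trajectory arriving by $T+\eta$, or correctly report that no guided $(1+\epsilon/2)$-safe trajectory arrives by $T$.

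*Proof.* A *station* is a maximal connected $(1+\epsilon/2)$-safe portion of a guide. Stations are closed and are found by solving quadratic inequalities. Their number $M$ is polynomial. If no station contains $(x_0,0)$, report failure.

A *link* is a $(1+\epsilon/2)$-safe 1-Lipschitz path with at most three affine pieces, possibly of zero duration. Consider the assertion that some link leaves station $P$ no earlier than $s$ and reaches station $Q$ no later than $s'$. This is a first-order sentence over the reals with polynomially many polynomials of bounded degree. Its number of variables is fixed: there are four events and one parameter for each piece. Such sentences can be decided, and algebraic witnesses found, in polynomial time [11].

Set

$$
\kappa=\frac1{2M}\min\Big\{\eta,\ \frac{\epsilon r_{\min}}{2\max(1,\nu)}\Big\}.
$$

Give a station $P_0$ containing $(x_0,0)$ the label $V(P_0)=0$, and give all others the label $\infty$. Perform $M$ rounds of simultaneous updates. For each pair $P,Q$ with $V(P)<\infty$, find by bisection the least multiple $s'$ of $\kappa$ for which a link leaves $P$ no earlier than $V(P)$ and reaches $Q$ by $s'$. If it exists, lower $V(Q)$ to $\max(0,s'-\kappa)$ when this is smaller. Report failure if no station on the goal guide receives a finite label.

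Suppose a guided $(1+\epsilon/2)$-safe trajectory arrives by $T$. Given distinct stations $P_0,\dots,P_k$, none on the goal guide, consider its last visit to $P_k$. Let $P_{k+1}$ be the first new station visited at or after that time. No station is visited strictly in between, so the intervening subpath is a link. By induction, the label of $P_k$ after round $k$ is at most the time of the visit at which $P_k$ was selected. The sequence reaches the goal guide within $M$ steps, so failure is not reported.

Conversely, a finite label on the goal guide yields a chain of at most $M$ links. Each link leaves the station reached by its predecessor, at most $\kappa$ before that arrival. If it leaves after the arrival, the leader follows the station until departure; it does the same on $P_0$. Otherwise, the leader retraces the station back to the departure position and executes the remaining plan $2\kappa$ later.

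The resulting trajectory arrives by $T+2M\kappa\le T+\eta$. Each of its positions is $(1+\epsilon/2)$-safe at a time differing by at most $2M\kappa$. Its distance from pursuer $i$ is therefore at least $(1+\epsilon/2)r_i-2M\kappa\nu\ge r_i$. ∎

**Theorem 1 (Polynomial-Time Evasion).** Fix $d$, and suppose that $\nu<1$, or that $d=2$ and $\nu\le1$. Given $0<\epsilon\le1$ and $0<\eta<1$, one can either construct a 1-safe trajectory arriving by $T+\eta$, or correctly report that no $(1+\epsilon)$-safe trajectory arrives by $T$. The running time is polynomial in $\ell$, $1/\epsilon$ and $\log(1/\eta)$, and also in $1/(1-\nu)$ when $d\ge3$.

*Proof.* Round $\epsilon$ and $\eta$ down to powers of two. Apply Lemma 4 to the guides of Lemma 3 if $d=2$, and to those of Lemma 2 otherwise. ∎

**Proposition 1 (Bounded Range of Scales).** For fixed $d$ and arbitrary $\nu$, the same task can be performed in time polynomial in $\ell$, $1/\epsilon$, $\log(1/\eta)$ and $T/r_{\min}$.

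*Proof.* Put $H=\epsilon r_{\min}/4$ and $h=H/(8d)$. Use stationary guides at the points of $x_0+h\mathbb Z^d$ within distance $T$ of $x_0$. Apply a single scan from the proof of Lemma 2 to the whole of a $(1+\epsilon)$-safe trajectory, using Lemma 1 with the constant path $c=x_0$. The result is guided and has moved by at most $\epsilon r_{\min}/2$. Now apply Lemma 4. ∎

## V. Faster Pursuers in the Plane

Both hardness proofs reduce from the NP-complete Partition problem [12]: given positive integers $A_1,\dots,A_N$, decide whether $\sum_k\sigma_kA_k=0$ for some signs $\sigma_k\in\{-1,1\}$. Put

$$
L=10^4N^2,\qquad W=32L\sum_kA_k,\qquad a_k=A_k/W.
$$

Then $\sum_ka_k=1/(32L)$, and any signs with $|\sum_k\sigma_ka_k|<1/W$ give a partition.

From now on, implicit constants depend only on $d,\nu,\mu$. The constructions use an aperture $\zeta>0$. We write $o(1)$ for errors of size $O(N^C\zeta^{1/4})$ with $C$ constant. We take $\zeta$ to be a power of $1/16$, with polynomially many bits, so small that all these errors are below $1/W$.

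### A. Screens and Deadlines

A *screen* is a family of balls with a common velocity that blocks a hyperplane, in their common frame, except near one or two points called *holes*.

**Lemma 5 (Screens).** Fix a rational $\gamma\in(0,1]$. Let $\Pi$ be a rational hyperplane in a space of fixed dimension, with one or two rational holes, and let $D>\zeta$. One can construct in polynomial time $O(\log(2D/\zeta))$ balls centered on $\Pi$ with the following properties.

1. The concentric closed balls of half the radius cover every point of $\Pi$ whose distance from the nearest hole lies in $[\zeta,D]$.
2. Suppose a curve passes through a hole, and all segments joining two of its points make an angle of at least $\arcsin\gamma$ with $\Pi$. Then the curve stays at least $\mu$ radii from every center.

*Proof.* For each $\rho=\zeta,2\zeta,4\zeta,\dots$ not exceeding $D$, put $r=\gamma\rho/(2\mu)$. Take a rational lattice in $\Pi$, with spacing proportional to $r$, that comes within $r/2$ of every point of $\Pi$. Place a ball of radius $r$ at each lattice point whose distance from the nearest hole lies in $[\rho/2,3\rho]$.

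There are $O(1)$ such balls, and their half-size copies cover the distances in $[\rho,2\rho]$. A line through a hole at an angle of at least $\arcsin\gamma$ with $\Pi$ misses each center by at least $\gamma\rho/2=\mu r$. ∎

**Lemma 6 (Enforcing a Deadline).** Let $0<\eta<T$, and let $w$ be a rational velocity with $1\le|w|\le2$. One can add $O(\log(2\mu T/\eta))$ pursuers of velocity $w$ so that no 1-safe trajectory arrives during $[T+\eta,\mu T]$. Every trajectory arriving exactly at $T$ is $\mu$-safe from the added pursuers.

*Proof.* For each $\rho=\eta(1+1/(3\mu))^j\le\mu T$, $j\ge0$, add a pursuer of radius $\rho/\mu$ with

$$
c(t)=g+(t-T-\rho)w.
$$

It senses the goal whenever $\rho\le t-T\le(1+1/(3\mu))\rho$, and these intervals cover the required times. If $x(T)=g$ and $t\le T$, then

$$
|x(t)-c(t)|\ge(T-t+\rho)|w|-(T-t)\ge\rho.\qquad∎
$$

### B. Monotone Coordinates

Let $\nu>1$, and fix a rational $b\in(0,1]$ with $1+b^2\le\nu^2$. The pursuers will have the two velocities $w_\pm=(1,\pm b)$. For an event $(X,Y,t)$, define the invertible linear coordinates

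$$
\begin{aligned}
s&=4(t-X),\\
\alpha&=(1+b^2)t-(1-b^2)X-2bY,\\
\beta&=(1+b^2)t-(1-b^2)X+2bY,
\end{aligned}
$$

and put $\chi=\beta-\alpha=4bY$.

The pair $(s,\alpha)$ is an invertible linear function of the position $(X,Y)-tw_+$ relative to pursuers of velocity $w_+$. The pair $(s,\beta)$ plays the same role for $w_-$.

The vectors $u_\pm=(1-b^2,\pm2b)/(1+b^2)$ have unit length, so $s,\alpha,\beta$ are nondecreasing along every trajectory. Direct expansion gives

$$
4s\alpha-(\chi-s)^2=4s\beta-(\chi+s)^2=16b^2(t^2-X^2-Y^2).
$$

Consequently, the increments along any part of a trajectory satisfy

$$
|\Delta\chi-\Delta s|\le2\sqrt{\Delta s\,\Delta\alpha},\qquad
|\Delta\chi+\Delta s|\le2\sqrt{\Delta s\,\Delta\beta}. \tag{4}
$$

Three unit-speed motions will be used:

- *Cruising* with heading $(1,0)$ keeps $s$ and $\chi$ fixed.
- Heading $u_+$ keeps $\alpha$ fixed and gives $\Delta\chi=\Delta s$.
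- Heading $u_-$ keeps $\beta$ fixed and gives $\Delta\chi=-\Delta s$.

### C. The Reduction

**Theorem 2 (Any Speed Advantage Is Hard).** For every $\nu>1$ and $\mu>1$, $\mathrm{Evade}(2,\nu,\mu)$ is NP-hard. This holds even if each pursuer moves with one of two constant velocities of equal magnitude.

*Proof.* The leader starts at the origin. Put $s_k=\sum_{j\le k}(1+a_j)$. We build $N$ gadgets. Gadget $k$ is described in local coordinates, obtained by subtracting $s_{k-1}$ from $s$ and $(k-1)L$ from both $\alpha$ and $\beta$. It has five screens.

| Screen | Velocity | Line | Values of $s$ at the holes |
|---|---|---|---|
| 1 | $w_+$ | $s+\alpha=1$ | $0,\ 1$ |
| 2 | $w_-$ | $s+\beta=L/2$ | $0,\ 1$ |
| 3 | $w_-$ | $s+\beta=L/2+a_k$ | $0,\ 1+a_k$ |
| 4 | $w_+$ | $s+\alpha=L$ | $0,\ 1+a_k$ |
| 5 | $w_+$ | $s+\alpha=L+1+a_k$ | $1+a_k$ |

Since the coordinates are nondecreasing, every trajectory meets the angle condition of Lemma 5 in both frames, with $\gamma$ depending only on $b$. Choose $D=O(N)$ so that each screen extends over the global range $0\le s\le2N$.

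The gadget also has a *wall* of $O(L)$ pursuers of velocity $w_+$. Their open sensing discs cover the segment

$$
s=\tfrac12,\qquad \tfrac12\le\alpha\le L-\tfrac12.
$$

Their radii are a constant small enough that the $\mu$-fold enlarged discs stay within distance $1/4$ of this segment in the $(s,\alpha)$-plane.

Let $(g,T)$ be the event with global coordinates $s=s_N$, $\alpha=(N+1)L$ and $\chi=N$.

*A partition gives a trajectory.* There are two routes from local $(s,\alpha)=(0,0)$ to $(1+a_k,L)$.

- For $\sigma_k=1$, cruise to screen 4, then use heading $u_+$ until screen 5.
- For $\sigma_k=-1$, use heading $u_+$ until screen 1, cruise to screen 2, use heading $u_-$ until screen 3, and cruise to screen 5.

Route $\sigma_k$ increases $\chi$ by $1+\sigma_ka_k$. Since $|\chi|\le2N$ throughout, the screens are met in the listed order, each at a hole. Both routes stay at coordinate distance at least $1/2$ from every wall. If $\sum_k\sigma_ka_k=0$, a final cruise reaches $(g,T)$. This trajectory is $\mu$-safe by Lemma 5.

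*A trajectory gives a partition.* Suppose a 1-safe trajectory arrives at $t_f\le T+\zeta$. Its final value of $s$ is $s_N-4(T-t_f)$. Thus $0\le s\le2N$ throughout, and $T-t_f\le N/2$. Its final value of $\alpha$ lies between $(N+1)L-N$ and $3NL$. Applying (4) from the initial event gives

$$
|\chi|\le2N+2\sqrt{6N^2L}\le L/10.
$$

It follows that the trajectory crosses all the screens in order. By Lemma 5, each crossing is within $O(\zeta)$ of a hole.

If it uses the hole $s=1$ of screen 1, monotonicity forces it to use the upper holes of screens 2, 3 and 4. If it uses the hole $s=0$, then $\alpha\ge1/2$ from that time on. Reaching $s=1/2$ by screen 4 would then mean entering the wall. So it uses the lower holes of screens 2, 3 and 4.

In either case, it passes the same holes as one of the two routes, say route $\sigma_k$. Between consecutive crossings, whichever of $\Delta s,\Delta\alpha,\Delta\beta$ vanishes on that route is $O(\zeta)$ on the trajectory. By (4), the increment of $\chi$ differs from that of the route by $o(1)$. This also applies before the first screen and after the last. Summing gives

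$$
N=\sum_k(1+\sigma_ka_k)+o(1),
$$

so the signs form a partition.

Finally, apply Lemma 6 with $w=w_+$ and $\eta=\zeta$. The resulting instance has polynomial size. It is a Yes instance when a partition exists and a No instance otherwise. ∎

## VI. Equal Speeds in Three and Higher Dimensions

Suppose the leader and the pursuers fly in nearly the same direction for a long time. To leading order, the leader's delay is the energy of its sideways motion, and the speed limit no longer restricts that motion. We first encode Partition in this energy problem, which needs two sideways dimensions.

### A. An Energy Problem

Let $d\ge3$. Consider paths $y:[0,\tau_f]\to\mathbb R^{d-1}$ with $y(0)=0$, and let $e_1,e_2$ be the first two basis vectors. Define the cost and the lag by

$$
J(y)=\frac12\int_0^{\tau_f}|y'-2e_1|^2\,d\tau,\qquad \lambda(\tau)=2\tau-y_1(\tau).
$$

There are $2N$ *stages*. Put $v_j=0$ for odd $j$, $v_j=1$ for even $j$, and $\omega_j=2-v_j$. Stage $j$ has two screens of velocity $v_je_1$. In their frame $z=y-v_j\tau e_1$, they lie at

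$$
z_1=\omega_jjL\qquad\text{and}\qquad z_1=\omega_jjL+1.
$$

Build them by Lemma 5 with $\gamma=1/15$ and $D=L$. All holes lie in the plane spanned by $e_1,e_2$, and we call their $e_2$-coordinate the height.

Let $\varphi(h)=\sqrt{1+h^2}-1$ be the excess length of a segment with run one and rise $h$. The function

$$
G(p)=\tfrac12\big(\varphi(1+p)-\varphi(1-p)\big)
$$

satisfies $G(0)=0$ and $1/3\le G'\le1$ on $[0,1]$. Bisection gives rationals $p_k,q_k\in[0,1/3]$ with $G(p_k)=a_k+O(\zeta)$ and $G(q_k)=2a_k+O(\zeta)$.

Put $h_0=0$ and $h_k=h_{k-1}+p_k+q_k$. The four screens of stages $2k-1$ and $2k$ have holes at the respective heights

$$
h_{k-1};\qquad h_{k-1}+p_k\pm1;\qquad h_{k-1}+p_k\pm1;\qquad h_k.
$$

The two middle screens thus define lanes $\sigma=\pm1$. The excess lengths along lane $\sigma$ in the two stages are

$$
\varphi(1+\sigma p_k)=m_k+\sigma a_k+O(\zeta),\qquad
\varphi(1-\sigma q_k)=m_k'-2\sigma a_k+O(\zeta), \tag{5}
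$$

for rationals $m_k,m_k'\in[0,1]$ that are independent of $\sigma$ and computable in polynomial time. Define

$$
J_0=\sum_k(2m_k+m_k'),\qquad \Lambda=\sum_k(m_k+m_k'),
$$

$$
\tau_0=(2N+1)L,\qquad y_g=(2\tau_0-\Lambda)e_1+h_Ne_2.
$$

The two lanes will have equal cost but different lag.

**Lemma 7 (Energy Encoding).**

1. If a partition exists, some path reaches $y_g$ at time $\tau_0$, has speed at most 3, has cost at most $J_0+\frac12\sqrt\zeta$, and stays at least $\mu$ radii from every center.
2. Suppose a path avoids the half-size balls, has cost at most $J_0+2\sqrt\zeta$, and ends at $y_g$ with $|\tau_f-\tau_0|\le\zeta$. Then a partition exists.

*Proof.* Let $I_1,\dots,I_{2N}$ be disjoint time intervals, and use the frame of stage $j$ on $I_j$. Put

$$
\xi_j=\int_{I_j}(|z'|-z_1'),\qquad
P=\frac12\sum_j\int_{I_j}(|z'|-\omega_j)^2+\frac12\int_{[0,\tau_f]\setminus\bigcup_jI_j}|y'-2e_1|^2.
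$$

On $I_j$ we have

$$
\tfrac12|y'-2e_1|^2=\omega_j(|z'|-z_1')+\tfrac12(|z'|-\omega_j)^2,
\qquad
\lambda'=(|z'|-z_1')+(\omega_j-|z'|).
$$

Integration and the Cauchy–Schwarz inequality give

$$
J(y)=\sum_j\omega_j\xi_j+P,\qquad
\Big|\lambda(\tau_f)-\sum_j\xi_j\Big|\le\sqrt{2P\tau_f}. \tag{6}
$$

*Part 1.* Choose the lanes $\sigma_k$ according to the partition. In stage $j$, move straight from hole to hole at speed $\omega_j$ in its frame, and let $I_j$ be this interval. At all other times use velocity $2e_1$. The lag stays in $[0,2N]$, so the stages occur in order, and $P=0$.

By (5) and (6), the cost is $J_0+O(N\zeta)$ and the final lag is

$$
\Lambda-\sum_k\sigma_ka_k+O(N\zeta)=\Lambda+O(N\zeta).
$$

A speed correction of $O(N\zeta)$ during the last unit of time makes the path end at $y_g$. Its cost is then at most $J_0+\frac12\sqrt\zeta$.

All rises are at most $4/3$, so $y_1'\ge6/5$ and $|y'|\le3$. In both frames, therefore, $z_1'\ge|z'|/15$. Lemma 5 gives the required clearance.

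*Part 2.* Since $J(y)\le4N$ and $\tau_f\le4NL$,

$$
|y(\tau)-2\tau e_1|\le\sqrt{2J(y)\tau_f}<L/10.
$$

In the frame of stage $j$ we have $z_1=\omega_j\tau-\lambda$. The path thus first meets each screen of that stage within $L/4$ of time $jL$, and within distance $L$ of its holes. By Lemma 5, it does so within $\zeta$ of a hole.

Let $I_j$ be the interval between these two first meetings. The intervals are disjoint. Let $\sigma_k$ and $\sigma_k'$ be the lanes used at the second and third screens of the $k$th group. Since a path is at least as long as the segment joining its ends, (5) gives

$$
\xi_{2k-1}\ge m_k+\sigma_ka_k-O(\zeta),\qquad
\xi_{2k}\ge m_k'-2\sigma_k'a_k-O(\zeta). \tag{7}
$$

By (6), it follows that $P\le4\sum_ka_k+o(1)<1/(4L)$.

If $\sigma_k\ne\sigma_k'$, the height changes by at least one between $I_{2k-1}$ and $I_{2k}$, in time at most $2L$. This contributes at least $1/(4L)$ to $P$, a contradiction. Hence $\sigma_k=\sigma_k'$ for every $k$.

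The lower bounds in (7), weighted by $\omega_j$, now sum to $J_0-O(N\zeta)$. By (6), both $P$ and the slack in each inequality of (7) are $O(\sqrt\zeta+N\zeta)$. The second relation in (6) then gives

$$
\lambda(\tau_f)=\Lambda-\sum_k\sigma_ka_k+o(1).
$$

The terminal condition gives $\lambda(\tau_f)=\Lambda+O(\zeta)$. So the signs form a partition. ∎

### B. Realization at Equal Speeds

**Theorem 3 (Equal Speeds Are Hard in Space).** For every $d\ge3$ and $\mu>1$, $\mathrm{Evade}(d,1,\mu)$ is NP-hard. This holds even if each pursuer moves with one of two constant unit velocities.

*Proof.* Put $E=J_0+2\tau_0-2\Lambda+\sqrt\zeta$. For a path from $0$ to $y_g$, expansion of the cost gives

$$
\frac12\int_0^{\tau_f}|y'|^2\,d\tau=J(y)+2\tau_0-2\Lambda+2(\tau_0-\tau_f). \tag{8}
$$

Let $r_{\min}$ be the smallest radius in the energy problem. Choose $\theta=2K/(K^2+1)$, where $K$ is an integer with polynomially many bits, large enough that

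$$
\theta(E+\tau_0+1)\le r_{\min}/2,\qquad
\theta^2(E+1)\le\zeta,\qquad
81\theta^2\tau_0\le\sqrt\zeta.
$$

Both $\theta$ and $\sqrt{1-\theta^2}$ are rational.

Write positions as $(X,y)\in\mathbb R\times\mathbb R^{d-1}$, and put $\tau=\theta t$. A ball with initial center $p$ and velocity $ve_1$, $v\in\{0,1\}$, becomes a pursuer of the same radius. It starts at $(0,p)$ and has the unit velocity

$$
\big(\sqrt{1-v^2\theta^2},\ v\theta e_1\big).
$$

Its projection follows the original ball in the time $\tau$. The leader starts at the origin, and

$$
T=\tau_0/\theta,\qquad g=(T-\theta E,\ y_g),\qquad \eta=\theta\zeta.
$$

Suppose a partition exists, and let the leader's projection follow the path in Lemma 7(1). By (8) and the inequality $\sqrt{1-u}\ge1-u/2-u^2/2$ on $[0,1]$, the forward distance available by time $T$ is

$$
\frac1\theta\int_0^{\tau_0}\sqrt{1-\theta^2|y'|^2}\,d\tau
\ge T-\theta\big(E-\tfrac12\sqrt\zeta\big)-\tfrac{81}2\theta^3\tau_0\ge T-\theta E.
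$$

Scaling down the forward speed gives arrival at $g$ exactly at $T$. Projection cannot increase distances, so this trajectory is $\mu$-safe.

Conversely, suppose a 1-safe trajectory arrives at $t_f\le T+\eta$, and put $\tau_f=\theta t_f$. Since $\dot X\le1-\theta^2|y'|^2/2$,

$$
0\le\frac\theta2\int_0^{\tau_f}|y'|^2\,d\tau\le t_f-X(t_f)=t_f-T+\theta E\le\theta(E+\zeta).
$$

Hence $|\tau_f-\tau_0|\le\zeta$, and (8) gives $J(y)\le J_0+\sqrt\zeta+3\zeta\le J_0+2\sqrt\zeta$.

The function $t-X(t)$ is nondecreasing, so it stays in $[0,\theta(E+1)]$. The corresponding quantity for each pursuer stays in $[0,\theta(\tau_0+1)]$. The forward coordinates of the leader and any pursuer therefore differ by at most $r_{\min}/2$.

If $y$ entered the half-size copy of a ball of radius $r$, the leader would be within $r/\sqrt2$ of that pursuer. This is excluded by safety, so Lemma 7(2) gives a partition.

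Applying Lemma 6 with $w=(1,0,\dots,0)$ completes the reduction. ∎

The three theorems together give the classification.

**Theorem 4 (Equal-Speed Threshold).** Fix $d\ge2$ and rationals $\nu\ge0$ and $\mu>1$. For known piecewise-linear pursuer motions and arbitrary, possibly overlapping sensing balls, $\mathrm{Evade}(d,\nu,\mu)$ is solvable in polynomial time if $\nu<1$, or if $\nu=1$ and $d=2$. In every other case it is NP-hard.

*Proof.* In the first two cases, apply Theorem 1 with $\epsilon=\min(1,\mu-1)$ and $\eta=\min(1/2,(\mu-1)T)$. Theorem 2 covers $d=2$ with $\nu>1$. Theorem 3 covers $d\ge3$ with $\nu\ge1$. ∎

## VII. Conclusion

This paper classified the leader's planning problem, under a safety margin, for any number of pursuers with known piecewise-linear motions and arbitrary sensing radii. In every fixed dimension the threshold lies at equal speeds. The threshold case itself is tractable in the plane and NP-hard in higher dimensions.

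Several questions remain. Proposition 1 shows that, unless P = NP, hardness requires a horizon that is superpolynomial in units of the smallest radius. Our reductions also use widely different radii, and we have not settled the hard regimes for identical radii and unrestricted horizons. The algorithms rely on a positive margin, so the exact problem for overlapping discs no faster than the leader is not resolved here. Finally, the engagements were taken as given. Theorem 1 evaluates any proposed escort plan in the tractable regimes, and optimizing over such plans is the next problem.
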